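\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{On the Dimension Limits of Batch Means Confidence Regions for Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the dimension $d$ and the number of batches $m$ may grow with the number of iterations $T$ in the batch means confidence region of Zhu and Dong. For step sizes $at^{-r}$, equal batches and $m/d$ bounded away from one, the region is asymptotically valid throughout a class of smooth strongly convex problems if and only if $m\sqrt d=o(T^{1-r})$ and $d^{3/2}=o(T^{2r-1})$. We then give a variant that has asymptotically exact coverage, and the same asymptotic radius as the region based on the true covariance matrix, when $d\to\infty$ and $d=o(\min\{T^{1-r},T^{r-1/3}\})$. For $r\ge2/3$, no method based on the iterates achieves this in a larger range of dimensions.
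\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is a standard way to fit a model to streaming or very large data, and there are now several ways to attach a confidence region to its output. They include covariance estimation \cite{Chen,ZhuChenWu,SSV,NiHuo}, batch means \cite{ZhuDong}, random scaling \cite{Lee}, parallel runs \cite{Parallel} and the bootstrap \cite{Sheshukova}. Most of this theory holds the number of parameters fixed. In this paper, we ask how many parameters can be covered jointly using one run of the algorithm.

Let $x^*\in\R^d$ be the minimizer of a strongly convex loss function $H$. The iterates are
\begin{equation}\label{eq:rec}
X_t=X_{t-1}-\gamma_t\big(\nabla H(X_{t-1})+\xi_t\big),\qquad \gamma_t=at^{-r},\quad a>0,\quad 1/2<r<1,
\end{equation}
where $\xi_t$ is the gradient noise. Write $A=\nabla^2H(x^*)$, and let $U$ be the covariance of the noise at $x^*$. For fixed $d$, the average $\bar X_T=T^{-1}\sum_{t=1}^TX_t$ satisfies $\sqrt T(\bar X_T-x^*)\Rightarrow N(0,\Sigma)$ with $\Sigma=A^{-1}UA^{-1}$ \cite{PJ}. Our benchmark is therefore the oracle region
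\[
\hat R_T=\{x:\ T(\bar X_T-x)^\top\Sigma^{-1}(\bar X_T-x)\le\chi^2_{d,\delta}\},
\]
where $\chi^2_{d,\delta}$ is the $(1-\delta)$-quantile of $\chi^2_d$ and $\delta\in(0,1)$ is fixed.

Building on \cite{GI,MG}, Zhu and Dong \cite{ZhuDong} remove the unknown $\Sigma$ by cutting the run into $m>d$ batches and forming a Hotelling statistic. Their main theorem says that the resulting region is asymptotically valid when $d$ and $m$ are fixed. Since $m$ must exceed $d$, a large model forces short batches, and their experiments show coverage falling as $d$ or $m$ increases; see also \cite{SS}. Their proof passes through a functional central limit theorem, so it cannot tell where the method stops working.

Our main contribution is to find that point. Theorem \ref{th:main} extends the theorem of Zhu and Dong to growing $d$ and $m$ under two conditions, and shows that each condition is necessary. The best range, $d=o(T^{2/9})$, occurs at $r=2/3$. It includes cases in which the central limit theorem for $\bar X_T$ fails. We then change the batching scheme and obtain valid regions of asymptotically oracle radius for $d=o(T^{1/3})$ at the same $r$ (Theorem \ref{th:two}). For every $r\ge2/3$, the range of the new scheme is the largest possible for any method that observes only the iterates (Theorem \ref{th:lower}).

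\section{Batch means method}\label{sec:main}

We first recall the construction of \cite{ZhuDong}. Split $\{1,\dots,T\}$ into consecutive intervals $\cI_1,\dots,\cI_m$ of lengths $b_1,\dots,b_m$. Put $w_i=b_i/T$, $\Xi_i=b_i^{-1}\sum_{t\in\cI_i}X_t$, and
\[
S_m(T)=\frac1{m-1}\sum_{i=1}^m(\Xi_i-\bar X_T)(\Xi_i-\bar X_T)^\top,\qquad
\Gamma_T(x)=\frac{m(m-d)}{d(m-1)}(\bar X_T-x)^\top S_m(T)^{-1}(\bar X_T-x).
\]
We set $\Gamma_T(x)=\infty$ if $S_m(T)$ is singular, and write $\Gamma_T=\Gamma_T(x^*)$. Let $\Gamma^*$ have the law that $\Gamma_T$ would have if the $\Xi_i$ were independent $N(x^*,I/b_i)$ vectors. This law depends only on $(d,m,w)$. It is the limit law in \cite[Theorem 1]{ZhuDong}, and for equal batches it is $F_{d,m-d}$.

\begin{algorithm}
\caption{The batch means region of Zhu and Dong}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Iterates $X_1,\dots,X_T$, batches $\cI_1,\dots,\cI_m$, level $1-\delta$.
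\STATE Let $\alpha=\alpha_m(\delta,w)$ be the $(1-\delta)$-quantile of $\Gamma^*$.
\STATE \textbf{Output:} $R_T=\{x\in\R^d:\Gamma_T(x)\le\alpha\}$.
\end{algorithmic}
\end{algorithm}

From now on, the dimension, the loss, the noise and the batches may all depend on $T$. Only $a$, $r$ and a constant $L\ge1$ stay fixed, and limits are taken as $T\to\infty$. We write $\Delta_t=X_t-x^*$, and $\|\cdot\|$ denotes the Euclidean or the operator norm.

\begin{assumption}\label{as:1}
$H$ is $L^{-1}$-strongly convex and $\nabla H$ is $L$-Lipschitz. There is a symmetric bilinear map $K:\R^d\times\R^d\to\R^d$ such that, for all $x$ and $y$,
\[
\|K(x,y)\|\le L\|x\|\|y\|,\qquad\|\nabla H(x^*+x)-Ax-K(x,x)\|\le L\|x\|^3.
\]
The starting point is deterministic and $\|\Delta_0\|^2\le Ld$.
\end{assumption}

\begin{assumption}\label{as:2}
$(\xi_t)$ is a martingale-difference sequence for a filtration $(\F_t)$, and $L^{-1}I\preceq U\preceq LI$. For all $t$ and all unit vectors $v$,
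\[
\big\|E[\xi_t\xi_t^\top|\F_{t-1}]-U\big\|\le L\|\Delta_{t-1}\|,\qquad E[(v^\top\xi_t)^4|\F_{t-1}]\le L.
\]
\end{assumption}

\begin{assumption}\label{as:3}
$m\ge(1+1/L)d$, and $1/(Lm)\le w_i\le L/m$ for all $i$.
\end{assumption}

\begin{remark}\label{rem:1}
For fixed $d$, $m$ and $w$, Assumptions \ref{as:2} and \ref{as:3} follow from the hypotheses of \cite{ZhuDong}, where the noise is bounded. Assumption \ref{as:1} goes one order beyond the bound
\begin{equation}\label{eq:quad}
\|\nabla H(x^*+x)-Ax\|\le L\|x\|^2,
\end{equation}
which is used in the proof in \cite{ZhuDong} and is stated explicitly in \cite{SS}. With only \eqref{eq:quad}, part (i) of the theorem below still holds if in addition $d^3=o(T^{2r-1})$. The result for fixed $d$ and $m$ is thus a special case.
\end{remark}

\begin{theorem}\label{th:main}
Let Assumption \ref{as:3} hold, and consider the conditions
\begin{equation}\label{eq:cond}
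m\sqrt d\,T^{r-1}\to0\qquad\text{and}\qquad d^{3/2}\,T^{1-2r}\to0.
\end{equation}
\textnormal{(i)} Under Assumptions \ref{as:1} and \ref{as:2}, the conditions \eqref{eq:cond} imply
\[
\sup_{x\in\R}\big|\pr(\Gamma_T\le x)-\pr(\Gamma^*\le x)\big|\to0,\qquad\text{and hence}\qquad\pr(x^*\in R_T)\to1-\delta.
\]
\textnormal{(ii)} Suppose that the batches are equal and that one of the conditions \eqref{eq:cond} fails. Then there are problems with independent $N(0,I)$ noise, satisfying Assumptions \ref{as:1} and \ref{as:2} with a constant that depends only on $a$, such that for every $\delta\in(0,1)$,
\[
\liminf_{T\to\infty}\pr(x^*\in R_T)<1-\delta.
\]
\end{theorem}

The two conditions have a simple interpretation. The variable $\Gamma^*$ fluctuates on the scale $d^{-1/2}$. The iterates forget their past in about $T^r$ steps, so batches of length $T/m$ understate the variance by a fraction of order $mT^{r-1}$. The term $K$ gives $\sqrt T\bar X_T$ a bias of norm up to $dT^{1/2-r}$, which adds about $dT^{1-2r}$ to $\Gamma_T$. Both effects have to be $o(d^{-1/2})$.

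\section{Selection of the batch means parameters}\label{sec:size}

For fixed $d$, Theorem \ref{th:main} allows any number of batches with $d<m=o(T^{1-r})$. For $m$ proportional to $d$, it allows
\[
d=o\big(T^{\frac23\min\{1-r,\;2r-1\}}\big).
\]
In this section we first enlarge this range by combining short and long batches. We then show that the restriction that remains for $r\ge2/3$ cannot be removed.

\subsection{Batch size}

In Algorithm \ref{alg:main}, the same batches set the shape and the size of the region. The shape needs many batches but only a relative accuracy of $o(1)$. The size needs an accuracy of order $d^{-1/2}$, and two long batches are enough to calibrate it. Algorithm \ref{alg:two} separates these tasks. It also removes the leading bias by Richardson extrapolation, a device studied for SGD in \cite{DDB}. For an interval $\cI$, let $\bar X(\cI)$ and $\bar\gamma(\cI)$ be the averages of $X_t$ and $\gamma_t$ over $\cI$.

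\begin{algorithm}
\caption{A region built from short and long batches}\label{alg:two}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Iterates $X_1,\dots,X_T$, a small number $\varepsilon>0$, level $1-\delta$.
\STATE Set $m=\lceil d\varepsilon^{-5}\rceil$, $n=m\lfloor\varepsilon T/m\rfloor$ and $\ell=\lfloor(T-3n)/2\rfloor$.
\STATE Cut the first $n$ iterates into $m$ equal batches. Put $\hat\Sigma=(n/m)S_m(n)$ and $\|v\|_\varepsilon^2=v^\top(\hat\Sigma+\varepsilon I)^{-1}v$.
\STATE Let $\cJ_1,\cJ_2,\cJ_1',\cJ_2'$ be the next four intervals, of lengths $n,n,\ell,\ell$. For $j=1,2$, put
\[
\Theta_j=(1+c_j)\bar X(\cJ_j')-c_j\bar X(\cJ_j),\qquad c_j=\frac{\bar\gamma(\cJ_j')}{\bar\gamma(\cJ_j)-\bar\gamma(\cJ_j')}.
\]
\STATE Let $\alpha'$ be the $(1-\delta)$-quantile of $F_{d,d}$.
\STATE \textbf{Output:} $R_T'=\{x\in\R^d:\|\Theta_1+\Theta_2-2x\|_\varepsilon^2\le\alpha'\|\Theta_1-\Theta_2\|_\varepsilon^2\}$.
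\end{algorithmic}
\end{algorithm}

We measure the radius of a region by the $d$-th root of its volume.

\begin{theorem}\label{th:two}
Let Assumptions \ref{as:1} and \ref{as:2} hold. Suppose that $d\to\infty$, $\varepsilon\to0$ and
\begin{equation}\label{eq:eps}
dT^{r-1}+d^3T^{1-3r}\le\varepsilon^{12},
\end{equation}
where the second term may be dropped if $H$ is quadratic. Then
\[
\pr(x^*\in R_T')\to1-\delta\qquad\text{and}\qquad\big(\vol R_T'/\vol\hat R_T\big)^{1/d}\to1\quad\text{in probability}.
\]
\end{theorem}

A suitable $\varepsilon$ exists exactly when $d=o(\min\{T^{1-r},T^{r-1/3}\})$, and it can be computed from $d$, $T$ and $r$ by taking equality in \eqref{eq:eps}. If $r\ge2/3$, or if $H$ is quadratic, the only requirement is $d=o(T^{1-r})$.

\subsection{Number of batches}

Algorithm \ref{alg:two} still uses more than $d$ batches, and a run has room for only about $T^{1-r}$ nearly independent ones. One might hope to do better with fewer batches, or with a region that is not an ellipsoid. The next theorem rules this out. A region here is any set $R$ such that the event $\{x\in R\}$ is jointly measurable in $x$ and $(X_0,\dots,X_T)$.

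\begin{theorem}\label{th:lower}
For all $c_0,\nu>0$ there are $\epsilon>0$ and $T_0$ with the following property. If $T\ge T_0$ and $d\ge c_0T^{1-r}$, then for every region $R$ there is a problem with
\[
H(x)=\tfrac12(x-x^*)^\top A(x-x^*),\qquad\tfrac12I\preceq A\preceq\tfrac32I,\qquad X_0=0,\qquad\|x^*\|^2\le d,
\]
and independent $N(0,I)$ noise, for which
\[
\pr\big(x^*\in R\ \text{ and }\ (\vol R/\vol\hat R_T)^{1/d}\le e^{\epsilon}\big)\le\nu.
\]
\end{theorem}

Thus, for $r\ge2/3$ and $d\to\infty$, a region that is valid and has the oracle radius throughout our class exists if and only if $d=o(T^{1-r})$. For quadratic losses this holds for every $r\in(1/2,1)$.

\section{Comparison to other methods}

The covariance estimators of \cite{Chen,ZhuChenWu,SSV,NiHuo} and random scaling \cite{Lee} are shown to give valid regions for fixed $d$. Rates in the underlying functional limit theorem, for scalar projections, are obtained in \cite{LLZ}. Singh and Shukla \cite{SS} avoid the requirement $m>d$ by using marginal statistics, and their limit theorem also holds $d$ fixed. Agrawalla, Balasubramanian and Ghosal \cite{ABG} allow much larger dimensions than we do, but for a linear functional in least squares. We know of no earlier necessary and sufficient growth condition for a joint region built from SGD iterates.

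Another approach to growing dimension is to approximate $\sqrt T(\bar X_T-x^*)$ by a centered Gaussian law over convex sets \cite{ShaoZhang,Sheshukova,CYZ}. This cannot give Theorem \ref{th:main}. For $r=2/3$, $m=2d$ and $T^{1/6}\ll d\ll T^{2/9}$, there are problems for which $R_T$ is valid although a coordinate of $\sqrt T(\bar X_T-x^*)$ diverges (Remark \ref{rem:clt}). On the other hand, the bootstrap of \cite{Sheshukova} and the plug-in estimator of \cite{Chen} use additional gradients or Hessians, so Theorem \ref{th:lower} does not apply to them.

The two effects behind \eqref{eq:cond} are known in dimension one, where they determine the Berry--Esseen rate of $\bar X_T$ \cite{BNS}. Ni and Huo \cite{NiHuo} showed that a trajectory carries information of order only $T^{1-r}$ about the Hessian, and deduced a lower bound for estimating $\Sigma$. Theorem \ref{th:lower} uses their observation. It needs a further argument, because a small confidence region need not provide an estimate of $\Sigma$.

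For independent observations, Hotelling's statistic in high dimension is studied in \cite{BS,PZ,LPZ}. Batch means of SGD are dependent, biased and not identically distributed, so those results do not apply here. The calibration of Algorithm \ref{alg:two} rests on an inner product between separate parts of the data, an idea from \cite{BS,CQ}.

\section{Concluding remarks}

We have found the exact range of validity of the batch means region, and a modification whose range is optimal for $r\ge2/3$. Some cases remain open. Assumption \ref{as:3} excludes $m/d\to1$, and it excludes the increasing batch sizes of \cite{ZhuDong} when $m\to\infty$. For nonquadratic losses and $r<2/3$, there is a gap between Theorems \ref{th:two} and \ref{th:lower}. As in \cite{ZhuDong}, the noise moments must be bounded uniformly in the current iterate, which excludes least squares with a random design. Finally, our results are asymptotic, and the powers of $\varepsilon$ in Algorithm \ref{alg:two} were chosen to keep the proof short.

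\appendix
\section{Appendix}

We prove Theorem \ref{th:main} in two steps. The first is to expand the iterates with explicit dependence on $d$ (Lemmas \ref{lm:lin} and \ref{lm:dec}). The second is to compare the statistic with its Gaussian version on the scale of its fluctuations (Lemmas \ref{lm:gauss} and \ref{lm:comp}). The proofs of the three theorems come last.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $a,r,L$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and put
\[
\rho=mT^{r-1},\qquad\bar\rho=\min\{1,\rho\},\qquad\Lambda=-U^{-1/2}A.
\]
Note that $\Lambda\Sigma\Lambda^\top=I$. Let $\Phi_{t,s}=\prod_{j=s+1}^t(I-\gamma_jA)$ and $\pi_{t,s}=\exp(-L^{-1}\sum_{j=s+1}^t\gamma_j)$, so that $\|\Phi_{t,s}\|\le C\pi_{t,s}$. Comparison with an integral bounds $\sum_{s\le t}\gamma_s\pi_{t,s}^{1/2}$ and $\sum_{t\ge s}\gamma_t\pi_{t,s}^{1/2}$ by $C$. Since $\log(j/(j-1))=o(\gamma_j)$, we also have $(t/s)^k\pi_{t,s}^{1/2}\le C_k$ for $1\le s\le t$ and $k\ge0$. Therefore
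\begin{equation}\label{eq:basic}
\pi_{t,0}+\sum_{s=1}^t\gamma_s\pi_{t,s}s^{-k}\le C_kt^{-k},\qquad\sum_{t\ge s}\gamma_s\pi_{t,s}\le C,\qquad\sum_{s=1}^t\pi_{t,s}\le Ct^r.
\end{equation}

For a sequence $v=(v_s)$ in $\R^d$, let $(\cL v)_t=-\sum_{s=1}^t\gamma_s\Phi_{t,s}v_s$. By \eqref{eq:basic}, $\sum_t\|(\cL v)_t\|\le C\sum_s\|v_s\|$. For an interval $\cI\subset\{1,\dots,T\}$, put
\[
W_{\cI,s}=\gamma_sA\sum_{t\in\cI,\,t\ge s}\Phi_{t,s},\qquad D_{\cI,s}=W_{\cI,s}-1\{s\in\cI\}I,
\]
and write $W_{i,s}$ and $D_{i,s}$ when $\cI=\cI_i$. Then
\begin{equation}\label{eq:sum}
\Lambda\sum_{t\in\cI}(\cL v)_t=U^{-1/2}\sum_sW_{\cI,s}v_s.
\end{equation}
Let $\cC$ be the $md\times md$ matrix with blocks $\cC_{ij}=(b_ib_j)^{-1/2}\sum_sU^{-1/2}W_{i,s}UW_{j,s}U^{-1/2}$.

The first assertion of the next lemma is essentially \cite[Lemma 2]{ZhuDong}. We include its proof to show that the constant does not depend on $d$.

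\begin{lemma}\label{lm:lin}
For every interval $\cI$, $\max_s\|D_{\cI,s}\|\le C$ and $\sum_s\|D_{\cI,s}\|\le CT^r$. Under Assumption \ref{as:3},
\[
\|\cC-I\|\le C\bar\rho\qquad\text{and}\qquad\sum_{i=1}^m\Big(\sum_{t\in\cI_i}\gamma_t\Big)^2\le C(T/m)^{2-2r}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:basic}. For the second, it suffices by taking differences to treat $\cI=\{1,\dots,n\}$. Summing $\gamma_{t+1}A\Phi_{t,s}=\Phi_{t,s}-\Phi_{t+1,s}$ over $t$ gives, for $s\le n$,
\[
D_{\cI,s}=-\Phi_{n+1,s}+A\sum_{t=s}^n(\gamma_s-\gamma_{t+1})\Phi_{t,s}.
\]
We have $\gamma_s-\gamma_{t+1}\le\gamma_s(t+1-s)/t$ and $(t+1-s)\gamma_t\pi_{t,s}^{1/2}\le C$. Summing over $s$ first, we get $\sum_s\|D_{\cI,s}\|\le Cn^r+C\sum_{t\le n}(t\gamma_t)^{-1}\le Cn^r$.

By \eqref{eq:basic}, $\sum_j\|W_{j,s}\|\le C$ and $\sum_s\|W_{i,s}\|\le Cb_i$. Hence $\sum_j\|\cC_{ij}\|\le C$. If $\tau$ is the last index in $\cI_i$, then
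\[
\sum_{s\in\cI_i}\sum_{j\ne i}\|D_{j,s}\|\le C\sum_{s\le\tau}\gamma_s\pi_{\tau,s}\sum_{t>\tau}\pi_{t,\tau}\le CT^r.
\]
It follows that
\[
\sum_j\|\cC_{ij}-1\{i=j\}I\|\le\frac{Cm}T\Big(\sum_s\|D_{i,s}\|\sum_j\|W_{j,s}\|+\sum_{s\in\cI_i}\sum_j\|D_{j,s}\|\Big)\le C\rho.
\]
The norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks, so $\|\cC-I\|\le C\bar\rho$. Finally, $\sum_{t\in\cI_i}\gamma_t\le C(T/m)^{1-r}i^{-r}$, and $2r>1$.
\end{proof}

The second lemma is a perturbation expansion in the spirit of \cite{AMP,BNS}. To keep track of the nonlinearity, let $\theta\in[0,1]$ be such that
\begin{equation}\label{eq:theta}
\|K(x,y)\|\le L\theta\|x\|\|y\|,\qquad\|\nabla H(x^*+x)-Ax-K(x,x)\|\le L\theta^2\|x\|^3.
\end{equation}
We can always take $\theta=1$, and we can take $\theta=0$ if $H$ is quadratic. For a symmetric matrix $P$, put $K[P]=\sum_{i,j}P_{ij}K(e_i,e_j)$, where $e_1,\dots,e_d$ is the standard basis. Diagonalizing $P$ shows that $\|K[P]\|\le L\theta d\|P\|$. From now on, $P$ is the solution of $AP+PA=U$, and
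\[
\beta=-A^{-1}K[P],\qquad\text{so that}\qquad\|\beta\|\le C\theta d.
\]

\begin{lemma}\label{lm:dec}
Let Assumptions \ref{as:1} and \ref{as:2} hold. On an enlarged probability space there are martingale differences $\eta_t$, with $E[\eta_t\eta_t^\top|\F_{t-1}]=I$ and $E[(v^\top\eta_t)^4|\F_{t-1}]\le C\|v\|^4$, such that $\tilde\xi=U^{1/2}\eta$ and $Z=\cL\tilde\xi$ have the following properties.

\noindent\textnormal{(a)} $E\|\Delta_t\|^4+E\|Z_t\|^4+E\|\Delta_t-Z_t\|^2\le C(d\gamma_t)^2$.

\noindent\textnormal{(b)} $\Delta_t=Z_t+\gamma_t\beta+J^{(1)}_t+J^{(2)}_t+J^{(3)}_t$, where $J^{(1)}=\cL(\xi-\tilde\xi)$. For $k=1,2$ we have $J^{(k)}_t=\sum_uJ^{(k)}_{t,u}$, the terms being martingale differences in $u$, and
\[
E\Big(\sum_t\|J^{(1)}_{t,u}\|\Big)^2\le Cd^2\gamma_u,\quad
E\Big(\sum_t\|J^{(2)}_{t,u}\|\Big)^2\le C\theta^2d^2\gamma_u,\quad
E\|J^{(3)}_t\|\le C\theta(d\gamma_t)^{3/2}+\frac{Cd}t.
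\]
\textnormal{(c)} If the $\xi_t$ are independent $N(0,U)$ vectors and $\Delta_0=0$, we can take $\tilde\xi=\xi$ and replace $\theta$ by $\theta^2$ in the last bound.
\end{lemma}

\begin{proof}
Let $U_t=E[\xi_t\xi_t^\top|\F_{t-1}]$. If $\|\Delta_{t-1}\|\le1/(2L^2)$, put $\eta_t=U_t^{-1/2}\xi_t$. In this case $U_t\succeq I/(2L)$ and $\|U_t^{1/2}-U^{1/2}\|\le C\|\Delta_{t-1}\|$. Otherwise, let $\eta_t$ be a new independent $N(0,I)$ vector, which we add to $\F_t$. In both cases,
\begin{equation}\label{eq:xi}
E[\|\xi_t-\tilde\xi_t\|^2|\F_{t-1}]\le Cd\|\Delta_{t-1}\|^2.
\end{equation}

If $x$ is fixed and $Ev=0$, expanding the fourth power gives
\begin{equation}\label{eq:four}
E\|x+v\|^4\le\|x\|^4+8\|x\|^2E\|v\|^2+3E\|v\|^4\le\big(\|x\|^2+4(E\|v\|^4)^{1/2}\big)^2.
\end{equation}
Since $E[\|\xi_t\|^4|\F_{t-1}]\le Ld^2$, the numbers $x_t=(E\|\Delta_t\|^4)^{1/2}$ satisfy
\[
x_t\le(1-2\gamma_t/L+L^2\gamma_t^2)x_{t-1}+Cd\gamma_t^2.
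\]
As $\sum_t\gamma_t^2<\infty$, \eqref{eq:basic} gives $x_t\le Cd\gamma_t$. The same argument applies to $Z_t$.

Let $\varrho_s=\nabla H(X_{s-1})-A\Delta_{s-1}$. Then $\|\varrho_s\|\le2L\theta\|\Delta_{s-1}\|^2$. This follows from \eqref{eq:theta} if $\theta\|\Delta_{s-1}\|\le1$, and from the Lipschitz property otherwise. By \eqref{eq:rec},
\begin{equation}\label{eq:first}
\Delta_t-Z_t=\Phi_{t,0}\Delta_0+J^{(1)}_t+(\cL\varrho)_t.
\end{equation}
Orthogonality and \eqref{eq:xi} give $E\|J_t^{(1)}\|^2\le C\sum_s\gamma_s^3\pi_{t,s}d^2\le C(d\gamma_t)^2$. Minkowski's inequality gives $E\|(\cL\varrho)_t\|^2\le C(\theta d\gamma_t)^2$. This proves (a). The bound on $J^{(1)}_{t,u}=-1\{u\le t\}\gamma_u\Phi_{t,u}(\xi_u-\tilde\xi_u)$ follows from \eqref{eq:basic} and \eqref{eq:xi}.

Next, put $k_s=K(Z_{s-1},Z_{s-1})$ and define
\[
J^{(2)}=\cL(k-Ek),\qquad J^{(3)}_t=\Phi_{t,0}\Delta_0+(\cL(\varrho-k))_t+\big((\cL Ek)_t-\gamma_t\beta\big).
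\]
The conditional covariance of $\tilde\xi_t$ is constant. Hence $k_s-Ek_s=\sum_{u<s}p_{s,u}$, where
\[
p_{s,u}=E[k_s|\F_u]-E[k_s|\F_{u-1}]=2K(\Phi_{s-1,u-1}Z_{u-1},v)+K(v,v)-EK(v,v)
\]
with $v=-\gamma_u\Phi_{s-1,u}\tilde\xi_u$. Set $p_{s,u}=0$ for $s\le u$ and $J^{(2)}_{t,u}=(\cL p_{\cdot,u})_t$. By \eqref{eq:basic},
\[
\sum_t\|J^{(2)}_{t,u}\|\le C\sum_s\|p_{s,u}\|\le C\theta\big(\|Z_{u-1}\|\|\tilde\xi_u\|+\gamma_u\|\tilde\xi_u\|^2+\gamma_ud\big),
\]
and the right side has second moment at most $C\theta^2d^2\gamma_u$.

It remains to bound $J^{(3)}_t$. Its first term is $O(d/t)$. For its second term, (a) and the Cauchy--Schwarz inequality give
\[
E\|\varrho_{s+1}-k_{s+1}\|\le L\theta^2E\|\Delta_s\|^3+L\theta E\big[\|\Delta_s-Z_s\|(\|\Delta_s\|+\|Z_s\|)\big]\le C\theta(d\gamma_{s+1})^{3/2},
\]
and $\cL$ preserves this bound by \eqref{eq:basic}. In case (c), only $\cL\varrho$ is left in \eqref{eq:first}, which supplies another factor $\theta$.

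For the third term, $P_t=EZ_tZ_t^\top$ satisfies $P_t=(I-\gamma_tA)P_{t-1}(I-\gamma_tA)+\gamma_t^2U$. For $t\ge2$, the matrices $\gamma_tP$ satisfy the same recursion up to an error of norm $O(\gamma_t/t+\gamma_t^3)=O(\gamma_t/t)$. Thus $\|P_t-\gamma_tP\|\le C/t$ by \eqref{eq:basic}, and $Ek_t=K[P_{t-1}]=-\gamma_tA\beta+O(d/t)$. Consequently $\gamma_t\beta$ satisfies the recursion $y_t=(I-\gamma_tA)y_{t-1}-\gamma_tEk_t$ of $\cL Ek$ up to an error $O(d\gamma_t/t)$. By \eqref{eq:basic} again, the third term is $O(d/t)$.
\end{proof}

We turn to the second step, in which Assumption \ref{as:3} is in force. Let $\sqrt w=(\sqrt{w_1},\dots,\sqrt{w_m})^\top$. For an $m\times d$ matrix $Y$, define
\[
z(Y)=Y^\top\sqrt w,\qquad V(Y)=m^{-1}\operatorname{diag}(w)^{-1/2}\big(I-\sqrt w\sqrt w^\top\big)Y,\qquad S=V^\top V,\qquad Q=z^\top S^{-1}z,
\]
with $Q=\infty$ if $S$ is singular. For a sequence $v$, let $Y[v]$ be the matrix with rows $b_i^{-1/2}\Lambda\sum_{t\in\cI_i}v_t$. Let $G$ be an $m\times d$ matrix of independent $N(0,1)$ entries, and note that $z(G)$ and $V(G)$ are independent. We have $z(Y[\Delta])=\sqrt T\Lambda(\bar X_T-x^*)$ and $S(Y[\Delta])=m^{-2}(m-1)T\Lambda S_m(T)\Lambda^\top$. Therefore
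\[
\Gamma_T=\frac{m-d}{dm}\,Q(Y[\Delta]),\qquad\Gamma^*\overset d=\frac{m-d}{dm}\,Q(G).
\]
We measure a perturbation $B$ of $Y$ by $\tn B^2=\|z(B)\|^2+d\|V(B)\|_F^2$. The map $V$ is left multiplication by a matrix of norm at most $Cm^{-1/2}$, so
\begin{equation}\label{eq:norm}
\tn B\le C\|B\|_F,\qquad\tn{Y[v]}\le C\sqrt{d/T}\sum_{t\le T}\|v_t\|.
\end{equation}
For $\kappa>1$, let $\cO_\kappa$ be the open set of matrices $Y$ such that $\|z(Y)\|^2<\kappa d$ and all eigenvalues of $S(Y)$ lie in $(1/\kappa,\kappa)$. In the next two lemmas, $\mu$ is a deterministic $m\times d$ matrix with
\begin{equation}\label{eq:mu}
\|z(\mu)\|^2=O(\sqrt d),\qquad\|V(\mu)\|_F\to0.
\end{equation}

We use two classical facts. The singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}. By Anderson's inequality \cite{Anderson}, adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set.

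\begin{lemma}\label{lm:gauss}
\textnormal{(a)} $\lim_{\kappa\to\infty}\limsup_T\pr(\mu+G\notin\cO_\kappa)=0$. Moreover, there is $\kappa_0$ such that, for large $T$, $\pr(\mu+G'\notin\cO_{\kappa_0})\le C/d$ for every centered Gaussian matrix $G'$ whose covariance $\cC'$ satisfies $\|\cC'-I\|\le c$.

\noindent\textnormal{(b)} $Q(\mu+G)=Q(G)+z(\mu)^\top S(\mu+G)^{-1}z(\mu)+O_p(\|z(\mu)\|)+o_p(\sqrt d)$.

\noindent\textnormal{(c)} $\sup_T\sup_x\pr(x\le Q(G)\le x+h\sqrt d)\to0$ as $h\downarrow0$.
\end{lemma}

\begin{proof}
(a) The singular values of $\sqrt mV(G)$ are within a factor $\sqrt L$ of those of an $(m-1)\times d$ standard Gaussian matrix. Since $m\ge(1+1/L)d$, those of $V(G)$ lie in a fixed compact subset of $(0,\infty)$ with probability at least $1-Ce^{-cm}$. For each of the finitely many pairs $(m,d)$ with $m$ below a given bound, the standard matrix has rank $d$ almost surely. Together with $\|z(G)\|^2\sim\chi_d^2$ and \eqref{eq:mu}, this proves the first claim.

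For the second, write $G'=G+G''$, where $G''=(\cC'^{1/2}-I)G$ and $G$ is viewed as a vector. The covariance of $G''$ is at most $\|\cC'-I\|^2I$. By the two facts above, $\|G''\|\le3\|\cC'-I\|\sqrt m$ with probability at least $1-2e^{-m/2}$, and then $\|V(G'')\|\le C\|\cC'-I\|$. Also, $z(G')$ has covariance at most $2I$, so $\pr(\|z(G')\|^2>4d)\le C/d$. The claim follows when $c$ is small enough.

(b) Write $z=z(G)$, $S=S(G)$ and $S_\mu=S(\mu+G)$. The terms to be bounded are $2z(\mu)^\top S_\mu^{-1}z$ and $z^\top(S_\mu^{-1}-S^{-1})z$. By (a), the norms of $S$, $S_\mu$ and their inverses are $O_p(1)$. Given $V(G)$, the first term is centered Gaussian with standard deviation $O_p(\|z(\mu)\|)$. The second has conditional absolute mean at most $\sqrt d\|S_\mu^{-1}-S^{-1}\|_F=O_p(\sqrt d\|V(\mu)\|_F)$.

(c) $Q(G)$ is the product of $\|z\|^2\sim\chi_d^2$ and an independent factor that is at least $1/\|S\|$. An interval of length $h\sqrt d$ has $\chi_d^2$-probability at most $C\sqrt h$. So the probability in question is at most $\pr(\|S\|>\kappa)+C\sqrt{\kappa h}$ for every $\kappa$.
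\end{proof}

The next lemma combines Lindeberg's replacement method (see \cite{Chatterjee}) with Gaussian interpolation. The sharp condition comes from a bound on the nuclear norm of the Hessian of $Q$.

\begin{lemma}\label{lm:comp}
In the setting of Lemma \ref{lm:dec}, suppose that $\sqrt d\rho\to0$ and that $\tn{Y[\Delta]-Y[Z]-\mu}\to0$ in probability. Suppose also that either $d^4=o(T)$ or the $\eta_t$ are independent and Gaussian. Then for every $h>0$, uniformly in $x$,
\[
\pr\big(Q(\mu+G)\le x-h\sqrt d\big)-o(1)\le\pr\big(Q(Y[\Delta])\le x\big)\le\pr\big(Q(\mu+G)\le x+h\sqrt d\big)+o(1).
\]
\end{lemma}

\begin{proof}
Fix $\kappa\ge\kappa_0$ and a smooth $f:\R\to[0,1]$ with bounded derivatives. In this proof, constants may depend on $\kappa$ and $f$.

\emph{Smooth versions of the statistic.} Let $g$ be smooth on $[0,\infty)$ and equal to a constant $g_\infty$ outside a compact subset of $(0,\infty)$. Then the derivatives of $V\mapsto g(V^\top V)$ of orders one to three are bounded for the Frobenius norm, uniformly in the dimensions. Indeed, $k(x)=g(x^2)-g_\infty$ is smooth with compact support, and $g(V^\top V)-g_\infty I$ is a block of
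\[
k(\mathcal V)=\int\hat k(t)e^{it\mathcal V}dt,\qquad\mathcal V=\begin{pmatrix}0&V\\V^\top&0\end{pmatrix}.
\]
By Duhamel's formula, the $j$-th derivative of $\mathcal V\mapsto e^{it\mathcal V}$ has norm at most $|t|^j$.

Choose two such functions. Let $g_1(x)=1/x$ on $[1/(2\kappa),2\kappa]$. Let $g_2=0$ on $[1/\kappa,\kappa]$ and $g_2=2$ outside $(1/(2\kappa),2\kappa)$. Let $\psi:\R\to[0,1]$ be smooth, with $\psi=1$ on $(-\infty,1]$ and $\psi=0$ on $[2,\infty)$. With $u=z/\sqrt d$, put
\[
q_1=\sqrt d\,\psi\big(\|u\|^2/(2\kappa)\big)\,u^\top g_1(S)u,\qquad
q_2=\sqrt d\,\big(1-\psi(\|u\|^2/\kappa)\,\psi(\|g_2(S)\|_F^2)\big).
\]
Then $q_1=Q/\sqrt d$ on $\cO_{2\kappa}$, $q_2=0$ on $\cO_\kappa$, and $q_2=\sqrt d$ outside $\cO_{2\kappa}$. Each $q\in\{q_1,q_2\}$ is $\sqrt d$ times a function of $(u,V)$ with bounded derivatives. Hence
\begin{equation}\label{eq:der}
|q^{(j)}(Y)[B,\dots,B]|\le Cd^{-(j-1)/2}\tn B^j,\qquad j=1,2,3.
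\end{equation}
Put $\varphi=f(q-x)$. We show that, uniformly in $x$,
\begin{equation}\label{eq:goal}
E\varphi(Y[\Delta])-E\varphi(\mu+G)\to0.
\end{equation}
By \eqref{eq:der} with $j=1$, we may first replace $Y[\Delta]$ by $\mu+Y[Z]$.

\emph{Replacing the noise.} This part is not needed if the $\eta_t$ are independent and Gaussian. We have $Y[Z]=\sum_sB_s(\eta_s)$, where the $B_s$ are deterministic linear maps with $\tn{B_s(v)}\le C\sqrt{d/T}\|v\|$ by \eqref{eq:norm}. Let $\eta_s'$ be new independent $N(0,I)$ vectors. Put
\[
Y_s=\mu+\sum_{j<s}B_j(\eta_j)+\sum_{j>s}B_j(\eta_j'),
\]
and let $B$ be either $B_s(\eta_s)$ or $B_s(\eta_s')$. Write $q(Y_s+B)-q(Y_s)=l_1+l_2$, where $l_1=q'(Y_s)[B]$. By \eqref{eq:der}, $|l_2|\le Cd^{-1/2}\tn B^2$, and $\varphi(Y_s+B)$ differs from its second order Taylor polynomial in $B$ by at most
\[
C\big(|l_1|^3+|l_1l_2|+l_2^2+d^{-1}\tn B^3\big).
\]
Given $\F_{s-1}$ and $(\eta_j')_{j>s}$, the polynomial has the same expectation for both choices of $B$, and $l_1$ is a linear form in the noise with coefficient of norm at most $C\sqrt{d/T}$. The fourth moment bounds give
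\[
El_1^4\le Cd^2/T^2,\qquad El_2^2\le Cd^3/T^2,\qquad E\tn B^3\le Cd^3/T^{3/2}.
\]
Summing over $s$, replacing every $\eta_s$ by $\eta_s'$ changes $E\varphi$ by at most $C(d^2/\sqrt T+d^3/T)\to0$. By \eqref{eq:sum}, the resulting Gaussian matrix $G_1=\sum_sB_s(\eta_s')$ has covariance $\cC$.

\emph{Replacing the covariance.} Take $G$ independent of $G_1$, and let $G_\lambda=\sqrt\lambda G_1+\sqrt{1-\lambda}G$. Gaussian integration by parts gives
\[
|E\varphi(\mu+G_1)-E\varphi(\mu+G)|\le\tfrac12\|\cC-I\|\sup_{0\le\lambda\le1}E\|\nabla^2\varphi(\mu+G_\lambda)\|_*.
\]
Here $\|\nabla^2\varphi\|_*\le C+C\|\nabla^2q\|_*$, because $\|\nabla q\|_F\le C$. The quadratic form $\tn\cdot^2$ has trace at most $Cd^2$, so \eqref{eq:der} gives $\|\nabla^2q\|_*\le Cd^{3/2}$ everywhere.

On $\cO_\kappa$ we can do better. There $\nabla^2q_2=0$. With $p=S^{-1}z$ and $\dot S=V(B)^\top V+V^\top V(B)$, direct differentiation gives
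\[
Q''[B,B]=2\|S^{-1/2}(z(B)-\dot Sp)\|^2-2\|V(B)p\|^2.
\]
Since $\|p\|^2\le Cd$, the first quadratic form is bounded by $C\|B\|_F^2$, and it has rank at most $d$. The second is bounded by $C\|Bp\|^2/m$, whose trace is $C\|p\|^2$. Both are nonnegative and have trace at most $Cd$, so $\|\nabla^2q_1\|_*\le C\sqrt d$ on $\cO_\kappa$. By Lemma \ref{lm:gauss}(a), $E\|\nabla^2\varphi(\mu+G_\lambda)\|_*\le C\sqrt d$. By Lemma \ref{lm:lin}, this replacement costs at most $C\sqrt d\rho\to0$, which proves \eqref{eq:goal}.

\emph{Removing the smoothing.} Apply \eqref{eq:goal} to $q_2$, with $x=0$, $f(0)=0$ and $f=1$ on $[1,\infty)$. This gives $\pr(Y[\Delta]\notin\cO_{2\kappa})\le\pr(\mu+G\notin\cO_\kappa)+o(1)$. Next apply it to $q_1$, with $f=1$ on $(-\infty,0]$ and $f=0$ on $[h,\infty)$. We obtain both inequalities of the lemma up to an additional error of $2\pr(\mu+G\notin\cO_\kappa)$. Now let $\kappa\to\infty$ and use Lemma \ref{lm:gauss}(a).
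\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
Multiplying the two conditions in \eqref{eq:cond} gives $d^3T^{-r}\to0$. Multiplying the second by the square of the first gives $d^{9/2}/T\to0$.

Take $\mu=Y[(\gamma_t\beta)_t]$. By direct calculation and the last bound of Lemma \ref{lm:lin},
\begin{equation}\label{eq:bias}
\|z(\mu)\|\asymp\|\beta\|T^{1/2-r},\qquad\|V(\mu)\|_F\le C\|z(\mu)\|\,m^{r-1}.
\end{equation}
Thus $\|z(\mu)\|^2\le Cd^2T^{1-2r}=o(\sqrt d)$. If $r\le3/4$, then $m^{r-1}\le d^{-1/4}$. If $r>3/4$, then $\|z(\mu)\|\le CdT^{-1/4}\to0$. In both cases \eqref{eq:mu} holds.

By Lemma \ref{lm:dec}(b), \eqref{eq:norm} and the orthogonality of martingale differences,
\begin{equation}\label{eq:err}
\begin{gathered}
E\tn{Y[J^{(1)}]}^2\le Cd^3T^{-r},\qquad E\tn{Y[J^{(2)}]}^2\le C\theta^2d^3T^{-r},\\
E\tn{Y[J^{(3)}]}\le C\theta d^2\big(T^{(1-3r)/2}+T^{-1/2}\log T\big)+Cd^{3/2}T^{-1/2}\log T.
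\end{gathered}
\end{equation}
All three bounds tend to zero, because $d=o(T^{2/9})$ and $d^4T^{1-3r}=(d^{3/2}T^{1-2r})(d^{5/2}T^{-r})\to0$. So Lemma \ref{lm:comp} applies. By Lemma \ref{lm:gauss}(a) and (b), $Q(\mu+G)=Q(G)+o_p(\sqrt d)$. Lemma \ref{lm:gauss}(c) completes the proof.

For the claim in Remark \ref{rem:1}, note that Lemma \ref{lm:dec}(a) needs only \eqref{eq:quad}. With \eqref{eq:norm}, it gives $E\tn{Y[\Delta-Z]}\le Cd^{3/2}T^{1/2-r}\to0$, so we can take $\mu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Let $F\sim F_{d,m-d}$. We will find a subsequence along which $m\to\infty$ and
\begin{equation}\label{eq:under}
\pr(\Gamma_T\le\alpha)\le\pr(F\le\alpha-c/\sqrt d)+o(1),
\end{equation}
where constants may now depend on $\delta$ and on the subsequence. This is enough. Indeed, along a further subsequence, either $d$ is constant and $F\Rightarrow\chi_d^2/d$, or $d\to\infty$, $d/m\to y<1$ and $\sqrt d(F-1)\Rightarrow N(0,2/(1-y))$. In both cases $\alpha$ is bounded away from zero, and the right side of \eqref{eq:under} has a limit below $1-\delta$. In both examples below, $X_0=x^*=0$ and the $\xi_t$ are independent $N(0,I)$ vectors.

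\emph{Case 1: the first condition fails.} Pass to a subsequence with $\sqrt d\rho\ge c$. Then $m\to\infty$, $\bar\rho\ge c/\sqrt d$ and $T^{r-1}=o(\bar\rho)$. Take $H(x)=\lambda\|x\|^2/2$ with $\lambda=1/(2a)$. We can then regard $\Phi_{t,s}$ and $W_{i,s}$ as nonnegative numbers. Write $b=T/m$ and $e=\sqrt w$. The columns of $Y=Y[\Delta]$ are independent $N(0,\Pi)$ vectors, where $\Pi_{ij}=b^{-1}\sum_sW_{i,s}W_{j,s}$. Let the columns of $O$ form an orthonormal basis of $e^\perp$, and put $Y_0=O^\top Y$ and $\Pi_0=O^\top\Pi O$. Then $S(Y)=Y_0^\top Y_0/m$.

We first show that $\Pi_0$ is too small on average. Let $W_s=\sum_iW_{i,s}$. By Lemma \ref{lm:lin}, $e^\top\Pi e=T^{-1}\sum_sW_s^2=1+O(T^{r-1})$. Put $l=\lceil T^r\rceil$. For at least $cT\bar\rho$ indices $s\in[T/4,T/2]$, some batch ends at a time $\tau\in(s+l,s+2l]$. For these $s$ we have $\lambda\gamma_s\Phi_{t,s}\ge cT^{-r}$ when $s\le t\le s+3l$. So the parts of $W_s$ that come from $t\le\tau$ and from $t>\tau$ are both at least $c$, and $\sum_iW_{i,s}^2\le W_s^2-2c^2$. For all other $s$, $\sum_iW_{i,s}^2\le W_s^2$. Hence $\tr\Pi\le m(e^\top\Pi e-c\bar\rho)$, and for large $T$,
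\begin{equation}\label{eq:trace}
\frac{\tr\Pi_0}{m-1}=\frac{\tr\Pi-e^\top\Pi e}{m-1}\le1-c\bar\rho.
\end{equation}

Next, given $Y_0$, the vector $z(Y)$ is Gaussian with covariance $\sigma^2I$, where $\sigma^2=\min\{u^\top\Pi u:u^\top e=1\}$. Let $v_1=2$ and $v_s=1$ for $s\ge2$. Induction on $t$ gives $\lambda\sum_{s\le t}\gamma_s\Phi_{t,s}v_s=1$, so $\sum_sW_{i,s}v_s=b$. If $u^\top e=1$, the Cauchy--Schwarz inequality yields
\[
T=\Big(\sum_sv_s\,b^{-1/2}\sum_iu_iW_{i,s}\Big)^2\le(T+3)\,u^\top\Pi u.
\]
Thus $\sigma^2\ge1-3/T$.

By Anderson's inequality, $\Gamma_T$ is stochastically at least $\sigma^2\frac{m-d}d\,g^\top(Y_0^\top Y_0)^{-1}g$, where $g\sim N(0,I)$ is independent of $Y_0$. The law of $Y_0$ is invariant under right multiplication by orthogonal matrices. So $g^\top(Y_0^\top Y_0)^{-1}g$ has the law of $\|g\|^2/D$, where $D$ is the squared distance from the first column of $Y_0$ to the span of the others.

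Write $Y_0=\Pi_0^{1/2}G_0$ with $G_0$ standard Gaussian. Let $u$ be the residual of the first column of $G_0$ after projection on its other columns. Then $D\le u^\top\Pi_0u$, $\|u\|^2\sim\chi^2_{m-d}$, and $\omega=u/\|u\|$ is uniform on the sphere. Therefore
\[
\pr(\Gamma_T\le\alpha)\le\pr\big(F\le\alpha\,\omega^\top\Pi_0\omega/\sigma^2\big),\qquad F=\frac{\|g\|^2/d}{\|u\|^2/(m-d)}.
\]
The mean of $\omega^\top\Pi_0\omega$ is the left side of \eqref{eq:trace}. Its variance is at most $2\|\Pi_0-I\|^2/(m-1)\le C\bar\rho^2/m$ by Lemma \ref{lm:lin}. So $\omega^\top\Pi_0\omega/\sigma^2\le1-c\bar\rho$ with probability tending to one, and \eqref{eq:under} follows.

\emph{Case 2: the first condition holds and the second fails.} Pass to a subsequence with $d^{3/2}T^{1-2r}\ge c_0>0$. Then $d\to\infty$. Also $r<2/3$, because $d^{3/2}=o(T^{1-r})$. Define $\theta\in(0,1]$ by $\theta^2d^{3/2}T^{1-2r}=c_0$, and take
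\begin{equation}\label{eq:example}
H(x)=\tfrac12\|x\|^2+\theta^{-2}p(\theta x),\qquad p(x)=c_*\,x_1\|x\|^2\psi(\|x\|^2).
\end{equation}
Here $\psi$ is the cutoff function used above, and $c_*>0$ is an absolute constant so small that $\|\nabla^2p\|\le1/2$. Assumption \ref{as:1} and \eqref{eq:theta} hold with an absolute constant, and
\[
A=I,\qquad K(x,x)=c_*\theta(\|x\|^2e_1+2x_1x),\qquad P=I/2,\qquad\beta=-c_*\theta(d+2)e_1/2.
\]
Take $\mu$ as in part (i). By \eqref{eq:bias}, $\|z(\mu)\|^2\asymp\sqrt d$ and $\|V(\mu)\|_F\le Cd^{1/4-1/3}\to0$. By Lemma \ref{lm:dec}(c), $J^{(1)}=0$, and the other two bounds in \eqref{eq:err} become
\[
Cd^{3/2}T^{r-1}\qquad\text{and}\qquad C(dT^{r-1})^{1/2}+Cd^{3/2}T^{-1/2}\log T.
\]
Both tend to zero, so Lemma \ref{lm:comp} applies. By Lemma \ref{lm:gauss}(a) and (b), $Q(\mu+G)\ge Q(G)+c\sqrt d$ with probability tending to one. Since $(m-d)/m$ is bounded away from zero, this gives \eqref{eq:under}.
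\end{proof}

\begin{remark}\label{rem:clt}
Take \eqref{eq:example} with $\theta=1$, and assume \eqref{eq:cond}. By the proof of part (i), the first coordinate of $\sqrt T(\bar X_T-x^*)$ is $O_p(1)$ plus a deterministic term of order $dT^{1/2-r}$. It diverges if $d/T^{r-1/2}\to\infty$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:two}]
Take $\theta=0$ if $H$ is quadratic and $\theta=1$ otherwise. By \eqref{eq:eps},
\[
n\sim\varepsilon T,\qquad\ell\sim T/2,\qquad d/m\le\varepsilon^5,\qquad mn^{r-1}\le C\varepsilon^6,\qquad\theta d^2T^{-r}\le\varepsilon^{12}.
\]
The last bound holds because $d^2T^{-r}$ is the geometric mean of the two terms in \eqref{eq:eps}.

\emph{The shape.} Let $Y=Y[\Delta]$ be formed from the first $n$ iterates, with batches of length $b=n/m$. Then $(m-1)\Lambda\hat\Sigma\Lambda^\top=Y^\top Y-z(Y)z(Y)^\top$. Let $N$ be the matrix with rows $N_i=b^{-1/2}\sum_{t\in\cI_i}\eta_t$. Lemma \ref{lm:lin} with $n$ in place of $T$, \eqref{eq:sum} and Lemma \ref{lm:dec}(a) give
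\[
E\|Y[Z]-N\|_F^2\le Cmd\,n^r/b,\qquad E\|Y[\Delta-Z]\|_F^2\le Cd^2b^{1-2r}\le Cd^2.
\]
So $E\|Y-N\|_F^2\le Cmd\varepsilon^5$. The matrices $N_iN_i^\top-I$ are martingale differences, and $E\|N_i\|^4\le Cd^2$ by \eqref{eq:four}. Hence $E\|N^\top N-mI\|_*\le\sqrt d\,(Cmd^2)^{1/2}\le Cmd\varepsilon^{5/2}$. Moreover, $E\|N\|_F^2=md$, $E\|z(N)\|^2=d$, and
\[
\|Y^\top Y-N^\top N\|_*\le2\|N\|_F\|Y-N\|_F+\|Y-N\|_F^2,\qquad\|z(Y)\|\le\|z(N)\|+\|Y-N\|_F.
\]
Altogether, $\|\Lambda\hat\Sigma\Lambda^\top-I\|_*=O_p(d\varepsilon^{5/2})$.

Put $M=(\Lambda(\hat\Sigma+\varepsilon I)\Lambda^\top)^{-1}$ and $M_0=(I+\varepsilon\Lambda\Lambda^\top)^{-1}$. Then $\|M\|\le C/\varepsilon$ and $M-M_0=M(I-\Lambda\hat\Sigma\Lambda^\top)M_0$. So $\|M-M_0\|_F^2\le\|M-M_0\|\,\|M-M_0\|_*=O_p(d\varepsilon^{1/2})$. It follows that
\begin{equation}\label{eq:M}
\|M-I\|_F^2=o_p(d),\qquad(\det M)^{1/d}=1+o_p(1),
\end{equation}
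where the second claim uses $d/\tr M^{-1}\le(\det M)^{1/d}\le\tr M/d$.

\emph{The long batches.} Put $y_j=\sqrt\ell\Lambda(\Theta_j-x^*)$, and define
\[
g(\cJ)=|\cJ|^{-1/2}U^{-1/2}\sum_{t\in\cJ}\xi_t,\qquad g_j=(1+c_j)\,g(\cJ_j')-c_j\sqrt{\ell/n}\;g(\cJ_j).
\]
We have $c_j=O(\varepsilon^r)$, so $c_j\sqrt{\ell/n}=O(\varepsilon^{r-1/2})\to0$. The vector $y_j$ is a weighted sum of $\Lambda\Delta_t$ over $t>n$, with weights at most $C/(\varepsilon\sqrt T)$ in absolute value. Insert $\Delta_t=(\cL\xi)_t+\gamma_t\beta+J_t^{(2)}+J_t^{(3)}$. The terms $\gamma_t\beta$ cancel by the choice of $c_j$. By \eqref{eq:sum} and Lemmas \ref{lm:lin} and \ref{lm:dec},
\[
E\|y_j-g_j\|\le\frac C\varepsilon\Big((dT^{r-1})^{1/2}+\theta dT^{-r/2}+\sqrt T\big(\theta d^{3/2}n^{-3r/2}+d/n\big)\Big)\le C\varepsilon^3.
\]
Since $\|M\|\le C/\varepsilon$ and $\|g_j\|=O_p(\sqrt d)$, we get $y_i^\top My_j=g_i^\top Mg_j+o_p(\sqrt d)$ for $i,j\in\{1,2\}$.

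Let $\cJ$ be one of the four intervals. Expanding the square shows that $\|g(\cJ)\|^2$ equals $|\cJ|^{-1}\sum_{t\in\cJ}\tr(U^{-1}U_t)$ plus a sum of martingale differences with variance at most $C(d+d^2/n)$. For $t>n$ we have $E\|U_t-U\|\le C(dn^{-r})^{1/2}\to0$. Hence $\|g(\cJ)\|^2=d+o_p(d)$. As $M$ is $\F_n$-measurable, $E[\|(M-I)g(\cJ)\|^2|\F_n]\le C\|M-I\|_F^2$. By \eqref{eq:M}, both $g(\cJ)^\top Mg(\cJ)$ and $\|Mg(\cJ)\|^2$ are $d+o_p(d)$.

Now let $\cJ'$ be a later one of the four intervals. The vector $Mg(\cJ)$ is known when $\cJ'$ starts, so $g(\cJ)^\top Mg(\cJ')/\sqrt d$ is a sum of martingale differences over $t\in\cJ'$. Their conditional variances sum to $1+o_p(1)$, and their conditional fourth moments sum to $O_p(1/n)$. By the martingale central limit theorem \cite[Corollary 3.1]{HH}, these two facts imply that the sum converges in law to $N(0,1)$. We conclude that
\[
y_1^\top My_2/\sqrt d\Rightarrow N(0,1),\qquad\Upsilon:=(y_1-y_2)^\top M(y_1-y_2)=2d+o_p(d).
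\]

\emph{Coverage and volume.} We have $x^*\in R_T'$ if and only if $4y_1^\top My_2/\Upsilon\le\alpha'-1$. The left side, multiplied by $\sqrt d$, converges in law to $N(0,4)$. So does $\sqrt d(F_{d,d}-1)$, and the coverage therefore tends to $1-\delta$.

Finally, $\Lambda R_T'$ is a translate of $\{v:v^\top Mv\le\alpha'\Upsilon/(4\ell)\}$, and $\alpha'\Upsilon/(4\ell)=(1+o_p(1))d/T$. The set $\Lambda\hat R_T$ is a ball of squared radius $(1+o(1))d/T$. The claim about volumes follows from \eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We put a prior on $(A,x^*)$. A Fano-type argument shows that the path leaves many values of $A$ plausible. We then show that the corresponding posterior laws of $x^*$ are too different to fit in one small set. We will fix $h\in(0,1/2]$ first and then $\epsilon$; the constants $c$ and $C$ depend on neither. Note that $d\to\infty$ as $T\to\infty$.

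\emph{The prior.} For an absolute constant $C_0$, at least half of all symmetric $d\times d$ sign matrices $\Omega$ satisfy $\|\Omega\|\le C_0\sqrt d$ \cite[Section 4.4]{Vershynin}. By Hoeffding's inequality, a fraction at most $e^{-d^2/16}$ of all symmetric sign matrices differ from a given one in fewer than a quarter of the entries on and above the diagonal. A greedy choice thus gives a family $\cA$ of matrices $A=I+h\Omega/(C_0\sqrt d)$ with
\[
|\cA|\ge\tfrac12e^{d^2/16},\qquad\|A-I\|\le h,\qquad\|A-A'\|_F^2\ge ch^2d\quad\text{for }A\ne A'.
\]
Draw $A$ uniformly from $\cA$, and then draw $x^*\sim N(0,(\epsilon TA^2)^{-1})$. Let $p_A$ be the posterior probability of $A$ given the path, and let $f_A$ be the density of $x^*$ given $A$ and the path. By \eqref{eq:rec}, $f_A$ is Gaussian with precision matrix $(1+\epsilon)TA^2$.

\emph{Three estimates.} First, at the true pair, $f_A(x^*)=\det A\,((1+\epsilon)T/2\pi)^{d/2}e^{-\zeta/2}$ with $\zeta\sim\chi_d^2$. By Stirling's formula, $\vol\hat R_T=(2\pi e/T)^{d/2}e^{o(d)}/\det A$. Therefore
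\begin{equation}\label{eq:l1}
\pr\big(f_A(x^*)\vol\hat R_T>e^{\epsilon d}\big)\to0.
\end{equation}

Second, let $\iota=\log(|\cA|p_A)$, evaluated at the true $A$. Its mean is the mutual information between $A$ and the path. This is at most the average Kullback--Leibler divergence of the law of the path under $(A,x^*)$ from its law under $(I,0)$. For large $T$ we have $E\|x^*\|^2\le4d/(\epsilon T)\le d$, so $E\|\Delta_{t-1}\|^2\le Cd\gamma_t$ by \eqref{eq:basic}. As in \cite{NiHuo}, the chain rule gives
\[
E\iota\le\frac12\sum_{t=1}^TE\|(A-I)\Delta_{t-1}-x^*\|^2\le Ch^2dT^{1-r}+4d/\epsilon.
\]
Since $\pr(\iota\le-x)\le e^{-x}$, the negative part of $\iota$ has mean at most one. By Markov's inequality and $d\ge c_0T^{1-r}$,
\begin{equation}\label{eq:l2}
\pr\big(p_A>|\cA|^{-1/2}\big)\le\frac{2(E\iota+1)}{\log|\cA|}\le Ch^2/c_0+o(1).
\end{equation}

Third, let $A\ne A'$, and let $\lambda_j\in[1/9,9]$ be the eigenvalues of $A^{-1}A'^2A^{-1}$. The Hellinger affinity of two Gaussian laws is largest when their means agree, so
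\begin{equation}\label{eq:l3}
\int\sqrt{f_Af_{A'}}\le\prod_j\Big(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\Big)^{1/2}\le\exp\big(-c\|A^2-A'^2\|_F^2\big)\le e^{-c_1h^2d}
\end{equation}
for an absolute constant $c_1>0$. The last step uses $\|A^2-A'^2\|_F\ge\|A-A'\|_F$, which follows from $\tr[(A^2-A'^2)(A-A')]=\tr[(A+A')(A-A')^2]$ and $A+A'\succeq I$.

\emph{Conclusion.} Consider the event in the theorem with the events in \eqref{eq:l1} and \eqref{eq:l2} removed, and condition on the path. Its conditional probability is zero unless $0<\vol R<\infty$. On this event, $f_A(x^*)\le y:=e^{2\epsilon d}/\vol R$, and $A$ lies in $\cA'=\{A:p_A\le|\cA|^{-1/2}\}$. We use $\min\{f_A,y\}\le\sqrt{yf_A}$, the Cauchy--Schwarz inequality and \eqref{eq:l3} to bound the conditional probability by
\begin{align*}
\int_R\sum_{A\in\cA'}p_A\sqrt{yf_A}
&\le(y\vol R)^{1/2}\Big(\sum_{A,A'\in\cA'}p_Ap_{A'}\int\sqrt{f_Af_{A'}}\Big)^{1/2}\\
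&\le e^{\epsilon d}\big(|\cA|^{-1/2}+e^{-c_1h^2d}\big)^{1/2}.
\end{align*}
Choose $h$ so that $Ch^2/c_0\le\nu/4$ in \eqref{eq:l2}, and put $\epsilon=c_1h^2/4$. The last bound then tends to zero. For large $T$, the event in the theorem has probability at most $\nu/2$ under the prior, while $\pr(\|x^*\|^2\le d)\ge1/2$. Hence its probability is at most $\nu$ for some pair $(A,x^*)$ with $\|x^*\|^2\le d$.
\end{proof}

\end{document}
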